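# Sharp Generalization Bounds for Dynamic Weighting in Multi-Objective Learning via Gaussian Width Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective methods such as the multiple-gradient descent algorithm (MGDA) choose their weights from the training data at every step. Chen, Fernando, Ying, and Chen suggested that this may prevent them from reaching the optimal $O(n^{-1/2})$ population risk on $n$ samples. For strongly convex losses, their analysis gives $O(n^{-1/6})$ and a three-way trade-off among optimization, generalization, and conflict avoidance. We show that the optimal rate is compatible with exact conflict avoidance. Our approach is to follow the set of all possible trajectories through training. For $N$ smooth convex $L$-Lipschitz losses, a step of size $\eta$ adds at most $\eta L\sqrt{2\ln(N+1)}$ to the Gaussian width of this set, and later steps do not amplify it. As a consequence, we determine the worst-case generalization gap of arbitrary data-dependent weighting of objectives and samples up to a universal constant, in both the convex and strongly convex cases. We also identify a cost that conflict avoidance does have: the worst-case expected gap of MGDA on strongly convex losses is $\Theta(n^{-1/2})$, compared with $O(1/n)$ for fixed weights.

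## I. Introduction

**Table I.** Results for convex (C) and strongly convex (SC) losses. Here $T$ is the number of steps, $\eta$ the step size, $M$ the number of objectives, and $\tau$ the effective horizon in Equation (3). Regularity constants are fixed, as is $M$ outside the last row. The last row assumes $\ln M\le n$.

| Update rule | Case | Quantity | Earlier bound | This paper |
|---|---|---|---|---|
| MoDo, any weight step size | SC | Gradient gap | $O(\sqrt{T/n})$ [6] | $O(\min\{\sqrt{\ln n/n},\ n^{-1/2}+\sqrt\eta\})$ |
| Stochastic, conflict-avoidant | SC | Population risk | $O(n^{-1/6})$ [6] | $O(n^{-1/2})$ |
| MGDA | SC | Expected gap | – | $\Theta(n^{-1/2})$ |
| Arbitrary choice of samples | SC | Loss gap | $O(\ln n/\sqrt{\eta n})$ [10] | $\Theta(\sqrt{\ln n/n})$ |
| Arbitrary weights | C, SC | Loss gap | – | $\Theta(\tau\sqrt{\ln(2Mn)/n})$ |

Multi-objective learning trains one model on several losses whose gradients may conflict. MGDA avoids conflict by moving against the shortest convex combination of the empirical gradients [1]–[3]. Continual learning methods such as GEM also recombine gradients according to their alignment [4]. In experiments, dynamic weighting often fails to improve on fixed weights at test time [5].

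Chen et al. [6] asked what causes this behavior. They studied a stochastic variant of MGDA, called MoDo, through algorithmic stability. For strongly convex losses, they obtain the optimal risk $O(n^{-1/2})$ only when the weights barely move. When the weights track the conflict-avoidant direction, their generalization bound becomes $O(\sqrt{T/n})$. They also prove that their stability estimate is tight, which leaves open whether the trade-off belongs to the algorithms or to the analysis. The same obstacle arises with a single objective, where the sharp results for mini-batch methods require the batches to be chosen independently of the data [7], [8].

Our approach resembles an idea of Zheng et al. [9] for continual learning. They separate the perturbation created within one task from its propagation through later tasks, and show that convex tasks do not amplify it. This argument does not apply directly to dynamic weighting, because two neighboring runs choose different weights. We apply a similar separation to the set of all runs, and measure this set by its Gaussian width. The main step is to prove that a free choice of weights creates width proportional to the step size, however large the set has already become.

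Table I lists the consequences. The bounds do not depend on the dimension, and in the strongly convex case they do not grow with training time. The paper makes three contributions.

- We bound the Gaussian width of the set reachable by gradient steps on $N$ convex functions, with an asymptotically sharp constant (Theorem 1).
- We give matching upper and lower generalization bounds for arbitrary data-dependent weights (Theorems 2 and 3).
- We settle the question of [6]. Conflict-avoidant training attains $O(n^{-1/2})$ population risk, although MGDA is not uniformly stable and can have a larger expected gap than fixed weighting (Theorems 4–6).

## II. Related Work

**Dynamic weighting.** The MGDA direction is Hölder continuous with exponent $1/2$, but it need not be Lipschitz [11]. Recent work improves the convergence rates of stochastic MGDA [12], [13]. Those results concern optimization and are complementary to ours.

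**Generalization analysis.** Multi-objective bounds based on the complexity of the whole hypothesis class appear in [14], [15]. For general smooth convex losses, such bounds must depend on the dimension [16]. Stability avoids this dependence and gives an expected gap of $O(L^2\sum_t\eta_t/n)$ for data-independent batches [7], [8]. London [17] allows adaptive sampling, at a cost given by its divergence from a fixed sampling distribution.

The closest result is due to Park, Şimşekli, and Erdogdu [10], who cover the set of all SGD trajectories using contraction. Their bounds hold with high probability and extend to piecewise strongly convex losses. Our analysis goes further in three ways. (1) Their cover records every recent sample index, so their bound diverges as $\eta\to0$, whereas ours does not. (2) We allow arbitrary mixtures of gradients, including full batches, and do not need strong convexity. (3) Our rate is tight, including the logarithm.

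Several ingredients come from earlier work. Non-expansive propagation goes back to [7], and its use across changing objectives also appears in [9]. We use the comparison with a population trajectory from [18] and the symmetrization of data-dependent sets as in [19]. The fact that a single non-expansive map cannot increase Gaussian width is the classical Sudakov–Fernique inequality. Our one-step lemma treats a union of such maps, using an elementary case of the Gaussian change of variables for injective shifts [21].

## III. Preliminary

### A. Multi-Objective Learning Setting

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, and let $f_m(\cdot;z):\mathbb R^d\to\mathbb R$, $m\in[M]$, be the losses. Tasks with separate data are included by taking $z$ to be a tuple. Write
$$R_m(w)=\mathbb E_z f_m(w;z),\qquad R_{S,m}(w)=\frac1n\sum_{j=1}^n f_m(w;z_j).$$
The initialization $w_0$ and the step sizes $\eta_0,\dots,\eta_{T-1}$ are fixed. We normalize $f_m(w_0;z)=0$. This leaves the iterates unchanged and shifts $R_m-R_{S,m}$ by a mean-zero term that does not depend on the algorithm.

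**Definition 1 (Reachable set).** The reachable set of functions $h_1,\dots,h_N$ is the convex hull of all endpoints $w_T$ of
$$w_{t+1}=w_t-\eta_t\sum_{k=1}^Np_t(k)\nabla h_k(w_t),\qquad p_t(k)\ge0,\quad\sum_kp_t(k)\le1.\tag{1}$$
We write $\mathcal W(S)$ for the reachable set of the $Mn$ functions $f_m(\cdot;z_j)$. A *weighting rule* is any way of choosing their weights, with full access to $S$.

**Discussion.** Weighting rules include MGDA, hard-example mining, curricula, replay selection, and gradient clipping. They include GEM when its step is scaled to have total weight at most one. Since zero weights and convex combinations are allowed, $\mathcal W(S)$ also contains early-stopped and averaged iterates.

An important special case weights only the objectives. A *task-level rule* has the form
$$w_{t+1}=w_t-\eta\sum_{m=1}^M\lambda_{t,m}\nabla R_{B_t,m}(w_t),\tag{2}$$
where $\lambda_t$ lies in the simplex $\Delta_M$ and may depend on $S$ and on the past. The batch $B_t$ is either all of $S$ or a fresh uniform draw from $S$, made after $\lambda_t$ is chosen. We set $\sigma=0$ in the first case and $\sigma=L$ in the second, with $L$ as in Assumption 3.

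Let $s(w)$ be the point of least norm in $\operatorname{conv}\{\nabla R_{S,m}(w):m\in[M]\}$. The *conflict-avoidant direction* is $-s(w)$, and MGDA is the task-level rule $w_{t+1}=w_t-\eta s(w_t)$.

**Definition 2 (Error measures).** The loss gap, the gradient gap, and the Pareto-stationarity population risk of [6] are
$$\mathrm{LG}(w)=\max_m|R_m(w)-R_{S,m}(w)|,\qquad \mathrm{GG}(w)=\max_m\|\nabla R_m(w)-\nabla R_{S,m}(w)\|,$$
$$\mathcal P(w)=\min_{\lambda\in\Delta_M}\Big\|\sum_m\lambda_m\nabla R_m(w)\Big\|.$$
The *expected gap* on objective $m$ is $\mathbb E[R_m(w_T)-R_{S,m}(w_T)]$.

### B. Assumptions and Gaussian Width

The following conditions are imposed on every $h=f_m(\cdot;z)$.

**Assumption 1 ($\beta$-smooth).** The gradient $\nabla h$ is $\beta$-Lipschitz on $\mathbb R^d$, and $0<\eta_t\le1/\beta$.

**Assumption 2 (Convex).** The function $h-\frac\mu2\|\cdot\|^2$ is convex, where $\mu\ge0$.

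**Assumption 3 ($L$-Lipschitz).** There is a closed convex set $\Omega\ni w_0$, common to all the functions, such that $w-\nabla h(w)/\beta\in\Omega$ and $\|\nabla h(w)\|\le L$ for all $w\in\Omega$.

All iterates of (1) then remain in $\Omega$. For globally Lipschitz losses we take $\Omega=\mathbb R^d$. If $\mu>0$ and $\|\nabla h(w_0)\|\le G$, the ball of radius $G/\mu$ around $w_0$ satisfies Assumption 3 with $L=(1+\kappa)G$, where $\kappa=\beta/\mu$. This follows from (T1) in Appendix A.

With the convention $1/0=\infty$, the *effective horizon* is
$$\tau=\min\Big\{\sum_{t<T}\eta_t,\ \frac1\mu\Big\}.\tag{3}$$
The Gaussian width of a bounded set $W$ is $\omega(W)=\mathbb E\sup_{w\in W}\langle g,w\rangle$, where $g$ is standard Gaussian. The letters $c$ and $C$ denote positive universal constants.

## IV. Theoretical Analysis

Evaluating $\mathcal P$ at the weights that define $s(w)$ gives
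$$\mathcal P(w)\le\underbrace{\|s(w)\|}_{\text{optimization}}+\underbrace{\mathrm{GG}(w)}_{\text{generalization}}.\tag{4}$$
We first bound the width of the reachable set (Section IV-A). We then study generalization for arbitrary rules (Section IV-B) and for task-level rules (Section IV-C). Section IV-D combines the two terms of (4).

### A. Width of the Reachable Set

Theorem 1 underlies all our upper bounds. Its proof is in Appendix B.

**Theorem 1.** If $h_1,\dots,h_N$ satisfy Assumptions 1–3, their reachable set $\mathcal W$ satisfies
$$\omega(\mathcal W)\le L\sqrt{2\ln(N+1)}\,\min\Big\{\sum_{t<T}\eta_t,\ \frac{\sqrt2}{\mu}\Big\}\le2L\tau\sqrt{\ln(N+1)}.$$

**Remark 1.** For the linear functions $h_k(w)=-L\langle e_k,w\rangle$, the reachable set is a simplex of width $(1-o(1))L\sqrt{2\ln N}\sum_t\eta_t$ as $N\to\infty$. The first bound is therefore asymptotically exact when $\mu=0$. Nonlinear gradient steps do not commute, so the order of the updates matters. Theorem 1 shows that this extra freedom adds nothing to the leading term of the worst-case width.

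### B. Generalization Under Arbitrary Weights

The next theorem holds for all weighting rules at once. It is proved in Appendix C.

**Theorem 2.** Under Assumptions 1–3,
$$\mathbb E\sup_{w\in\mathcal W(S)}\mathrm{LG}(w)\le CL^2\tau\min\Big\{1,\sqrt{\frac{\ln(2Mn)}n}\Big\},$$
$$\mathbb E\sup_{w\in\mathcal W(S)}\mathrm{GG}(w)\le CL(1+\beta\tau)\sqrt{\frac{\ln(2Mn)}n}.$$

**Remark 2.** When $\mu>0$, the bounds are uniform in $T$. Taking $\eta_t=1/\beta$ in (1) then covers every data-dependent choice of step sizes below $1/\beta$ as well.

We next show that the loss bound cannot be improved. The proof is in Appendix D.

**Theorem 3.**

(a) Let $M\ge1$, $n\ge2$, $L>0$, and $0\le\mu\le\beta/2$. Take any step sizes $\eta_t\le1/\beta$ with $\beta\tau\ge1$. There are a problem satisfying Assumptions 1–3 and a weighting rule whose expected gap on every objective is at least
$$cL^2\tau\min\Big\{1,\sqrt{\frac{\ln(2Mn)}n}\Big\}.$$

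(b) Let $1\le T\le n/12$ and $\eta_t=T^{-1/2}$. There are a problem with $M=1$, $d=T$, $L=2$, $\beta=1$, $\mu=0$, and a weighting rule whose iterates stay in the unit ball, such that the expected gap is at least $c\tau/\sqrt n$, where $\tau=\sqrt T$.

**Remark 3.** Part (b) shows that the factor $\tau$ is needed even when the iterates are bounded. At the usual horizon $\tau\asymp\sqrt n$ for convex learning, data-independent batches have expected gap $O(n^{-1/2})$ [8]. Data-dependent batches can have a constant gap at the same horizon.

### C. Generalization Under Task-Level Weights

When only the objectives are weighted, the factor $\sqrt{\ln n}$ can be removed. Appendix C contains the proof.

**Theorem 4.** Under Assumptions 1–3, every task-level rule satisfies, for each $t\le T$,
$$\mathbb E\,\mathrm{LG}(w_t)\le CL^2\tau(1+\beta\tau)\sqrt{\frac{\ln(2M)}n}+2L\sigma\sqrt{\eta\tau},$$
$$\mathbb E\,\mathrm{GG}(w_t)\le CL(1+\beta\tau)^2\sqrt{\frac{\ln(2M)}n}+2\beta\sigma\sqrt{\eta\tau}.$$

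For fixed weights, the argument of [7] bounds the expected gap by $2L^2\tau/n$. The following theorem, proved in Appendix E, shows that MGDA loses this faster rate.

**Theorem 5.** There is a single problem with $M=d=2$, $\mu=1/2$, $\beta=3/2$, and $L=4\sqrt{10}$ with the following properties. For every $n$, every $\eta\le c/\ln^2(en)$, and every $T\ge5/\eta$, MGDA satisfies
$$\frac c{\sqrt n}\le\mathbb E\big[R_m(w_T)-R_{S,m}(w_T)\big]\le\frac C{\sqrt n},\qquad m=1,2.$$
Moreover, there are two datasets differing in one example whose outputs are at distance at least $c$.

**Remark 4.** By strong convexity, the gradients at these two outputs also differ by a constant. The uniform stability of [6] therefore does not tend to zero for MGDA, and it cannot yield Theorem 4.

The construction has a parallel in [9, Theorem 6], where each learning-rate restart contributes another factor to the bound on perturbation growth. Here the quantity that decays and restarts is the difference between the two gradients. Each slow decay amplifies a perturbation, and each restart is too brief to undo the gain.

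### D. Population Risk

For a task-level rule, define the average conflict-avoidance error
$$\epsilon_{\rm CA}=\frac1T\sum_{t<T}\mathbb E\Big\|\sum_m\lambda_{t,m}\nabla R_{S,m}(w_t)-s(w_t)\Big\|.$$
We bound the optimization term in (4) by accumulating gradient alignment, as in [9, Theorem 7]. This gives our final result, proved in Appendix F.

**Theorem 6.** Under Assumptions 1–3 with $\mu>0$, every task-level rule satisfies
$$\frac1T\sum_{t<T}\mathbb E\,\mathcal P(w_t)\le\frac L{\sqrt{\mu\eta T}}+\sqrt{L\epsilon_{\rm CA}}+3L\sqrt{\kappa\beta\eta}+CL\kappa^2\sqrt{\frac{\ln(2M)}n}.$$
In particular, if $\epsilon_{\rm CA}\le L/n$, $\eta=1/(\beta n)$, and $T\ge n^2$, the right side is at most $CL\kappa^2\sqrt{\ln(2M)/n}$.

**Remark 5.** Longer training and more accurate conflict avoidance both improve this bound. The rate $n^{-1/2}$ is optimal, since the losses $\frac12(w-z)^2$ reduce the problem to mean estimation.

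**Remark 6.** The conclusion also holds for MoDo, which is a task-level rule with weight step size $\gamma$ and weight regularization $\rho$. Chen et al. [6] bound its optimization error by $O((\eta T)^{-1/2}+\eta^{1/2}+\gamma^{1/2}+\rho^{1/2})$. The leading terms of their bound on its conflict-avoidant weight distance are $O(\gamma/\rho+\eta/(\gamma\rho^2))$. For $\rho=n^{-1}$, $\gamma=n^{-2}$, $\eta=n^{-5}$, and $T=n^6$, these are $O(n^{-1/2})$ and $O(n^{-1})$. Their generalization bound is vacuous for this choice, whereas Theorem 4 gives $O(n^{-1/2})$.

## V. Conclusion

We analyzed data-dependent weighting by propagating the Gaussian width of the reachable set. This gives the exact order of the worst-case loss gap for smooth convex and strongly convex losses. In the strongly convex case, conflict avoidance can raise the expected gap from $1/n$ to $n^{-1/2}$, but it preserves the optimal population risk.

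**Limitation.** The analysis does not cover momentum or non-convex losses. We do not claim that the powers of $\beta\tau$ and $\kappa$ in our bounds are optimal. The lower bounds concern constructed problems, and we report no experiments.

## References

[1] J.-A. Désidéri, "Multiple-gradient descent algorithm (MGDA) for multiobjective optimization," *C. R. Math.*, 2012.

[2] J. Fliege and B. F. Svaiter, "Steepest descent methods for multicriteria optimization," *Math. Methods Oper. Res.*, 2000.

[3] O. Sener and V. Koltun, "Multi-task learning as multi-objective optimization," *NeurIPS*, 2018.

[4] D. Lopez-Paz and M. Ranzato, "Gradient episodic memory for continual learning," *NeurIPS*, 2017.

[5] D. Xin et al., "Do current multi-task optimization methods in deep learning even help?" *NeurIPS*, 2022.

[6] L. Chen, H. Fernando, Y. Ying, and T. Chen, "Three-way trade-off in multi-objective learning: Optimization, generalization and conflict-avoidance," *NeurIPS*, 2023. Extended version: arXiv:2305.20057.

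[7] M. Hardt, B. Recht, and Y. Singer, "Train faster, generalize better: Stability of stochastic gradient descent," *ICML*, 2016.

[8] K. E. Nikolakakis, A. Karbasi, and D. Kalogerias, "Select without fear: Almost all minibatch schedules generalize optimally," *SIAM J. Math. Data Sci.*, 2025.

[9] G. Zheng et al., "Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability," arXiv:2610.31551, 2026.

[10] S. Park, U. Şimşekli, and M. A. Erdogdu, "Generalization bounds for stochastic gradient descent via localized ε-covers," *NeurIPS*, 2022.

[11] B. F. Svaiter, "Hölder continuity of the steepest descent direction for multiobjective optimization," arXiv:1802.01402, 2018.

[12] L. Chen, "Improved convergence rates for stochastic multi-gradient descent which close the gap: A proof by AI," arXiv:2607.18174, 2026.

[13] C. Huang and L. Chen, "Regularity-aware stochastic MGDA with adaptive per-iterate conflict-avoidant update," arXiv:2607.15412, 2026.

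[14] C. Cortes, M. Mohri, J. Gonzalvo, and D. Storcheus, "Agnostic learning with multiple objectives," *NeurIPS*, 2020.

[15] P. Súkeník and C. H. Lampert, "Generalization in multi-objective machine learning," preprint, 2022.

[16] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

[17] B. London, "A PAC-Bayesian analysis of randomized learning with application to stochastic gradient descent," *NeurIPS*, 2017.

[18] I. Amir, R. Livni, and N. Srebro, "Thinking outside the ball: Optimal learning with gradient descent for generalized linear stochastic convex optimization," *NeurIPS*, 2022.

[19] D. J. Foster et al., "Hypothesis set stability and generalization," *NeurIPS*, 2019.

[20] M. Talagrand, *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

[21] A. S. Üstünel and M. Zakai, *Transformation of Measure on Wiener Space*. Springer, 2000.

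[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[23] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[24] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.

## Appendix A. Standard Tools

Throughout, $\varepsilon_j$ are independent uniform signs.

**(T1)** [22] If $h$ is $\mu$-strongly convex and $\beta$-smooth and $0\le\eta\le1/\beta$, then $w\mapsto w-\eta\nabla h(w)$ is $(1-\eta\mu)$-Lipschitz. Moreover, $a(w)=\nabla h(w)-\mu w$ satisfies
$$\|a(w)-a(w')\|^2\le(\beta-\mu)\langle a(w)-a(w'),w-w'\rangle.$$

**(T2)** [23] For Euclidean vectors $v_j$,
$$\mathbb P\Big(\Big\|\sum_j\varepsilon_jv_j\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2\sum_j\|v_j\|^2}\Big).$$

**(T3)** [20, Chapter 2] Let $(X_x)$ be a process with continuous paths on a bounded Euclidean set $\mathcal X$. Suppose that $\mathbb P(|X_x-X_{x'}|\ge u)\le2\exp(-u^2/(K^2\|x-x'\|^2))$ for all $x\ne x'$ and $u>0$. Then
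$$\mathbb E\sup_{x,x'}|X_x-X_{x'}|\le CK\omega(\mathcal X).$$
This is generic chaining combined with the majorizing measure theorem.

**(T4)** If $N\ge2$ and $n\pi_1,\dots,n\pi_N$ are independent $\mathrm{Bin}(n,1/2)$ variables, then $Z=\max_k(1/2-\pi_k)$ satisfies
$$\mathbb EZ\ge c\min\{1,\sqrt{\ln N/n}\}.$$
Indeed, $\mathbb P(1/2-\pi_k\ge c\sqrt{u/n})\ge ce^{-u}$ for $0\le u\le n$ [24]. Taking $u=\min\{n,\ln N\}$ proves the bound for $\mathbb EZ_+$. Symmetry and independence of the first two variables give $\mathbb EZ_-\le\frac12\mathbb E(1/2-\pi_1)_+\le\frac12\mathbb EZ_+$.

## Appendix B. Width of the Reachable Set

**Lemma 1.** Let $W$ be bounded and $\alpha,\eta\ge0$. For $k=0,\dots,N$, let $G_k(w)=\alpha w-\eta a_k(w)$. Suppose that for all $w,w'\in W$,
$$\|a_k(w)\|\le A,\qquad\langle a_k(w)-a_k(w'),G_k(w)-G_k(w')\rangle\ge0.\tag{5}$$
Then
$$\omega\Big(\operatorname{conv}\bigcup_kG_k(W)\Big)\le\alpha\,\omega(W)+\eta A\sqrt{2\ln(N+1)}.$$

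*Proof.* Taking convex hulls does not change the width, and the width of a set is the supremum of the widths of its finite subsets. We may therefore assume that $W$ is finite.

Fix $k$. List the distinct points of $G_k(W)$ as $u_1,\dots,u_r$. Choose a preimage $w^i\in W$ of each $u_i$, and put $b_i=a_k(w^i)$. The cells
$$D_i=\{g:\langle g,u_i-u_l\rangle>0\text{ for all }l\ne i\}$$
partition $\mathbb R^d$ up to a null set. Define $Y_k(g)=-\langle g,b_i\rangle$ for $g\in D_i$. On $D_i$ we have
$$\max_{w\in W}\langle g,G_k(w)\rangle=\alpha\langle g,w^i\rangle+\eta Y_k(g)\le\alpha\max_{w\in W}\langle g,w\rangle+\eta Y_k(g).\tag{6}$$

For every $\theta>0$, the translated cells $D_i+\theta b_i$ are pairwise disjoint. To see this, suppose that $g+\theta b_i=g'+\theta b_l$ with $g\in D_i$, $g'\in D_l$, and $i\ne l$. Then (5) gives the contradiction
$$0<\langle g-g',u_i-u_l\rangle=-\theta\langle b_i-b_l,u_i-u_l\rangle\le0.$$

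The Gaussian measures of the translated cells thus sum to at most one. Translating the density yields
$$1\ge\sum_i\mathbb E\Big[\mathbf 1_{D_i}(g)\,e^{-\theta\langle g,b_i\rangle-\theta^2\|b_i\|^2/2}\Big]\ge e^{-\theta^2A^2/2}\,\mathbb Ee^{\theta Y_k}.$$
By Jensen's inequality,
$$\mathbb E\max_kY_k\le\frac1\theta\ln\sum_k\mathbb Ee^{\theta Y_k}\le\frac{\ln(N+1)}\theta+\frac{\theta A^2}2.$$
Optimizing over $\theta$ gives $\mathbb E\max_kY_k\le A\sqrt{2\ln(N+1)}$. Now maximize (6) over $k$ and take expectations. ∎

### Proof of Theorem 1

Width is invariant under translation, so we assume $w_0=0$.

*The bound in terms of $\sum_t\eta_t$.* Put $a_0=0$ and $a_k=\nabla h_k$ for $k\ge1$. Define
$$\mathcal K_0=\{0\},\qquad\mathcal K_{t+1}=\operatorname{conv}\bigcup_{k=0}^N(\mathrm{Id}-\eta_ta_k)(\mathcal K_t).$$
These sets lie in $\Omega$, and every run of (1) has $w_t\in\mathcal K_t$. Condition (5) holds with $\alpha=1$ and $A=L$, by (T1) with $\mu=0$ and by $\eta_t\le1/\beta$. Lemma 1 gives
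$$\omega(\mathcal K_{t+1})\le\omega(\mathcal K_t)+\eta_tL\sqrt{2\ln(N+1)}.$$
Summing over $t$ proves the bound, since $\mathcal W\subseteq\mathcal K_T$.

*The bound in terms of $1/\mu$.* Let $\mu>0$. Put $a_0=0$ and $a_k(w)=\nabla h_k(w)-\mu w$ for $k\ge1$, and set
$$G_k(w)=(1-\mu/\beta)w-a_k(w)/\beta.$$
For $k\ge1$, this is a gradient step of size $1/\beta$ on $h_k$. Every $G_k$ maps $\Omega$ into itself, and (T1) gives the second condition in (5).

For $w\in\Omega$ and $r=\|w\|$, strong convexity gives $\langle\nabla h_k(w),w\rangle\ge\mu r^2-Lr$. Hence
$$\|a_k(w)\|^2\le L^2+2\mu rL-\mu^2r^2\le2L^2.$$

Now define $\mathcal K_0=\{0\}$ and $\mathcal K_{t+1}=\operatorname{conv}\bigcup_kG_k(\mathcal K_t)$. Since $G_0(0)=0$, we have $\mathcal K_0\subseteq\mathcal K_1$, and by induction the sets increase. The update (1) is a convex combination of $w_t$ and the points $G_k(w_t)$, so again $w_t\in\mathcal K_t$. Lemma 1 gives
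$$\omega(\mathcal K_{t+1})\le\Big(1-\frac\mu\beta\Big)\omega(\mathcal K_t)+\frac{2L}\beta\sqrt{\ln(N+1)}.$$
It follows that $\omega(\mathcal W)\le(2L/\mu)\sqrt{\ln(N+1)}$. ∎

## Appendix C. Generalization Upper Bounds

Every point $w$ of a reachable set satisfies $\|w-w_0\|\le L\sum_t\eta_t$. It also satisfies $\mu\|w-w_0\|\le\|\nabla h(w)-\nabla h(w_0)\|\le2L$. Therefore
$$\|w-w_0\|\le2L\tau,\qquad|f_m(w;z)|\le2L^2\tau.\tag{7}$$
Suprema over reachable sets are measurable, because they can be restricted to rational weights.

**Lemma 2.** Let $S'$ be an independent copy of $S$. Let $\widehat W(S,S')$ be the reachable set of $N\ge M$ functions satisfying Assumptions 1–3, and suppose it is unchanged when any $z_j$ is exchanged with $z_j'$. If $W(S)\subseteq\widehat W(S,S')$ always holds, then
$$\mathbb E\sup_{W(S)}\mathrm{LG}\le CL^2\tau\sqrt{\frac{\ln(N+1)}n},\qquad\mathbb E\sup_{W(S)}\mathrm{GG}\le CL(1+\beta\tau)\sqrt{\frac{\ln(N+1)}n}.$$

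*Proof.* Let $\psi_m$ denote $f_m$ for the first bound and $\nabla f_m$ for the second, and put $\psi_0=0$. On $\widehat W$, each $\psi_m(\cdot;z)$ is $\Lambda$-Lipschitz and has norm at most $B$. Here $(\Lambda,B)=(L,2L^2\tau)$ in the first case and $(\Lambda,B)=(\beta,L)$ in the second. Define
$$X_{w,m}=\Big\|\sum_{j=1}^n\varepsilon_j\big(\psi_m(w;z_j')-\psi_m(w;z_j)\big)\Big\|.$$
Write the population mean as an expectation over $S'$, apply Jensen's inequality, and enlarge $W(S)$ to $\widehat W$. Exchange invariance then allows us to insert the signs. The expected supremum in question is thus at most $n^{-1}\mathbb E\sup_{w\in\widehat W,\,m}X_{w,m}$.

Condition on $S$ and $S'$. Identify $(w,m)$ with the point $x=(\Lambda w,Be_m)$, where $0\le m\le M$. For any two such points,
$$\|\psi_m(w;z)-\psi_{m'}(w';z)\|\le\sqrt2\,\|x-x'\|.$$
For $m=m'$ this follows from the Lipschitz bound. For $m\ne m'$, the left side is at most $2B$, while $\|x-x'\|\ge\sqrt2B$.

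By the triangle inequality and (T2), the process satisfies (T3) with $K=4\sqrt n$. Since $X_{w,0}=0$,
$$\mathbb E_\varepsilon\sup_{w,m}X_{w,m}\le C\sqrt n\Big(\Lambda\,\omega(\widehat W)+B\sqrt{2\ln(M+1)}\Big).$$
Theorem 1 completes the proof. ∎

### Proof of Theorem 2

Apply Lemma 2 with $W(S)=\mathcal W(S)$, taking $\widehat W$ to be the reachable set of the $2Mn$ functions $f_m(\cdot;z_j)$ and $f_m(\cdot;z_j')$. The remaining bound $\mathrm{LG}\le4L^2\tau$ follows from (7). ∎

### Proof of Theorem 4

Using the weights $\lambda_t$ of the actual run, define two sequences that start at $w_0$:
$$v_{t+1}=v_t-\eta\sum_m\lambda_{t,m}\nabla R_{S,m}(v_t),\qquad\bar w_{t+1}=\bar w_t-\eta\sum_m\lambda_{t,m}\nabla R_m(\bar w_t).$$
The population risks satisfy Assumptions 1–3. Although $\bar w_t$ depends on $S$, it always lies in the deterministic reachable set $\overline{\mathcal W}$ of $R_1,\dots,R_M$. Put $\Gamma=\sup_{\overline{\mathcal W}}\mathrm{GG}$ and $\delta=\sqrt{\ln(2M)/n}$. Lemma 2 with $N=M$ gives
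$$\mathbb E\,\mathrm{LG}(\bar w_t)\le CL^2\tau\delta,\qquad\mathbb E\,\mathrm{GG}(\bar w_t)\le\mathbb E\Gamma\le CL(1+\beta\tau)\delta.\tag{8}$$

By (T1),
$$\|v_{t+1}-\bar w_{t+1}\|\le(1-\eta\mu)\|v_t-\bar w_t\|+\eta\Gamma.$$
Conditionally on $S$, the past, and $\lambda_t$, the batch noise has mean zero and second moment at most $\sigma^2$. A second use of (T1) gives
$$\mathbb E\|w_{t+1}-v_{t+1}\|^2\le(1-\eta\mu)\,\mathbb E\|w_t-v_t\|^2+\eta^2\sigma^2.$$
Since $\eta\sum_{i<T}(1-\eta\mu)^i\le\tau$, these two recursions imply
$$\mathbb E\|w_t-\bar w_t\|\le\tau\,\mathbb E\Gamma+\sigma\sqrt{\eta\tau}.$$
On $\Omega$, the function $\mathrm{LG}$ is $2L$-Lipschitz and $\mathrm{GG}$ is $2\beta$-Lipschitz. Combining this with (8) proves both claims. ∎

## Appendix D. Lower Bounds for Arbitrary Weights

Both constructions attach a penalty to a random set of directions, following Feldman [16]. Let $H_{\ell,b}(r)=\int_0^r\min\{bu,\ell\}\,du$. For a nonempty closed convex set $P$, the function $H_{\ell,b}(\operatorname{dist}(\cdot,P))$ is a Moreau envelope of $\ell\operatorname{dist}(\cdot,P)$. It is therefore convex, $\ell$-Lipschitz, and $b$-smooth. We take $w_0=0$.

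### Proof of Theorem 3(a)

Index the coordinates by $J=[M]\times[n^2]$. An example is $z=(j,\xi)$, where the label $j$ is uniform on $[n^2]$ and $\xi$ is an independent uniform subset of $J$. Put $P_\xi=\{w:\langle e_k,w\rangle\le0\text{ for all }k\in\xi\}$ and $H=H_{L/8,\beta/2}$. Define
$$f_m(w;z)=\frac\mu2\|w\|^2-\frac L4\langle e_{(m,j)},w\rangle+H(\operatorname{dist}(w,P_\xi)).$$
The last two terms have a combined gradient of norm at most $3L/8$. Assumptions 1–3 thus hold with $\Omega$ the ball of radius $L/(2\mu)$, or with $\Omega=\mathbb R^J$ if $\mu=0$.

Let $\pi_k$ be the fraction of training examples with $k\in\xi$. Among the coordinates $k=(m,j)$ whose label $j$ occurs in $S$, the rule selects one that minimizes $\pi_k$. It then puts all weight on objective $m$ and on one example with label $j$.

The iterates have the form $r_te_k$. As long as $r_t\le r:=L\tau/16$,
$$r_{t+1}\ge r_t+\eta_t(L/8-\mu r_t)\ge r_t+\eta_tL/16.$$
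Since $\sum_t\eta_t\ge\tau$, the rule can shorten one step to land on $re_k$ and use zero weights afterwards.

At $re_k$, the quadratic term contributes nothing to the gap. The linear term contributes a nonnegative amount, because the empirical frequency of $j$ is at least $1/n\ge1/n^2$. The gap on every objective is therefore at least $H(r)(1/2-\pi_k)$. Since $\beta\tau\ge1$,
$$H(r)\ge\frac r2\min\Big\{\frac{\beta r}2,\frac L8\Big\}\ge\frac{L^2\tau}{1024}.$$

Conditionally on the labels, $1/2-\pi_k$ is a maximum of centered variables, so its mean is nonnegative. With probability at least $1/2$ the labels are distinct, and the maximum is then over $Mn$ independent variables. Applying (T4) finishes the proof. ∎

### Proof of Theorem 3(b)

A greedy packing and Hoeffding's inequality give a set $V\subseteq\{\pm T^{-1/2}\}^T$ with $|V|\ge e^{T/8}$, any two of whose elements agree in at most $3T/4$ coordinates. An example is $z=(j,\varepsilon,\xi)$, with independent uniform components $j\in[T]$, $\varepsilon\in\{\pm1\}$, and $\xi\subseteq V$. Put $P_\xi=\{w:\langle v,w\rangle\le3/4\text{ for all }v\in\xi\}$, and define
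$$f(w;z)=-\varepsilon\langle e_j,w\rangle+H_{1,1}(\operatorname{dist}(w,P_\xi)).$$

Suppose that $w$ is obtained from some $v\in V$ by setting coordinates to zero. Then $\langle v',w\rangle\le3/4$ for every other $v'\in V$. With $q=(\langle v,w\rangle-3/4)_+\le1/4$, we claim that
$$\operatorname{dist}(w,P_\xi)=q\,\mathbf 1\{v\in\xi\}.\tag{9}$$
It suffices to check that $w-qv$ satisfies the constraint of each $v'\ne v$. This is immediate if $\langle v,v'\rangle\ge0$. Otherwise $v$ and $v'$ agree in fewer than half of the coordinates, so $\langle v',w-qv\rangle\le1/2+1/4$.

The rule chooses $v$ to minimize the fraction $\pi_v$ of examples with $v\in\xi$. If $\pi_v>1/2$, it stays at zero. Otherwise it visits each coordinate $j$ once. It takes a full step on an example with label $j$, sign $\operatorname{sign}(v_j)$, and $v\notin\xi$, if such an example exists. By (9), this step sets coordinate $j$ to $v_j$ and changes nothing else. The iterates therefore stay in the unit ball, and the final gap is
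$$\frac{q^2}2\Big(\frac12-\pi_v\Big)+\frac1n\sum_{i=1}^n\varepsilon_i\langle e_{j_i},w_T\rangle.$$

Condition on the sets $\xi_i$, and suppose that $\pi_v\le1/2$. Each coordinate is missed with probability at most $(1-1/(2T))^{n/2}\le e^{-3}<1/8$. Jensen's inequality gives $\mathbb Eq^2\ge1/64$.

Each term of the second sum has nonnegative conditional mean, because changing $\varepsilon_i$ to $\operatorname{sign}(v_{j_i})$ can only help to fill coordinate $j_i$. By (T4), the expected gap is at least
$$\frac1{128}\,\mathbb E(1/2-\pi_v)_+\ge c\sqrt{T/n}.\qquad∎$$

## Appendix E. The Expected Gap of MGDA

### Proof of Theorem 5

The upper bound is Theorem 4 with $\sigma=0$ and $\tau\le2$. We prove the remaining claims in four steps.

**Step 1: the losses.** Let $I$ be an arc of length $10^{-3}$ in $\mathbb R/\mathbb Z$. Choose smooth $1$-periodic functions $\rho$ and $\phi$ such that

- $4\le\rho\le100$, and $\rho'/\rho=-3$ outside $I$;
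- $-101\le\phi\le1$, $\phi=-101$ on $I$, and $\int_0^1\phi\ge1/2$.

Such a $\rho$ exists because $e^3<25$. For $\phi$, take the value $1$ outside a concentric arc twice as long as $I$.

For a small constant $\epsilon\in(0,1)$ and $x>0$, put
$$u=-\frac1x,\qquad\nu=\frac{2-x}{x^2},\qquad Y(x)=\epsilon\exp\int_0^u\phi.$$
Then $Y(x)\le C\epsilon e^{-1/(2x)}$. Define $a(x)=0$ for $x\le0$ and $a(x)=\nu\rho(u)Y(x)$ for $0<x\le1/2$. Extend $a/\epsilon$ to a fixed smooth function that is positive for $x>0$ and constant for $x\ge1$. The exponential decay of $Y$ makes $a$ smooth at zero, and $|a|+|a'|+|a''|\le C\epsilon$.

Let $\chi$ be a smooth, odd, compactly supported function with $\chi(y)=y$ on $[-2,2]$. Let $z$ be a uniform sign, let $w_0=(-1,0)$, and define the two losses
$$f_\pm(x,y;z)=\tfrac12(x-2)^2+\tfrac12y^2-zy\pm a(x)\chi(y)-\tfrac92.$$
For small $\epsilon$, their Hessians have eigenvalues in $[1/2,3/2]$. Their gradients at $w_0$ have norm $\sqrt{10}$, so Assumption 3 holds with $L=4\sqrt{10}$.

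Let $b$ be the sample mean of $z$. We will show that
$$b>0\quad\Longrightarrow\quad y_T\ge c.\tag{10}$$
This implies the theorem. The map $(y,z)\mapsto(-y,-z)$ exchanges the two losses, so $y_T$ is an odd function of $b$. The gap on either objective equals $by_T$, and its mean is at least $c\,\mathbb E|b|\ge c/\sqrt{2n}$ by Khintchine's inequality. Two neighboring datasets with means $b>0\ge b'$ give outputs at distance at least $c$.

**Step 2: the update.** Assume $b>0$, so that $b\ge1/n$. In the strip $|y|\le2$, one MGDA step is
$$x^+=x+\eta(2-x+\theta a'y),\qquad y^+=y+\eta(b-y+\theta a),$$
where $\theta\in[-1,1]$ minimizes the length of the step. For small $\epsilon$, the strip is invariant and $\eta/2\le x^+-x\le4\eta$ whenever $-1\le x\le1$. The region $x\ge1$ is invariant, and it is reached within $5/\eta$ steps.

Let $\operatorname{clip}_r$ denote projection onto $[-r,r]$. For $x>0$,
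$$\theta=\operatorname{clip}_1\Big(\frac{a(y-b)-(2-x)a'y}{a^2+(a'y)^2}\Big).$$
The product $\theta a$ is $1$-Lipschitz in $b$, so $y^+$ is nondecreasing in $b$. Comparing with $b=0$ gives, for $x,y>0$,
$$\frac{y^+}y\ge1-\eta+\eta\operatorname{clip}_{a/y}\Big(\frac{1-(2-x)a'/a}{1+(ya'/a)^2}\Big).\tag{11}$$

**Step 3: the region $y\ge Y(x)$ is preserved.** Let $0<x\le1/2$, so that $\nu\ge6$. Suppose that $\zeta=y/Y(x)\ge1$. The clipping level in (11) is $a/y=\nu\rho/\zeta\le100\nu$, and hence
$$y^+/y\ge1-\eta\nu(100+1/6).\tag{12}$$

We claim that for $1\le\zeta\le2$,
$$y^+/y\ge1+\eta\nu\big(\phi(u)+2/3\big).\tag{13}$$
If $u\in I$ modulo one, this follows from (12). Otherwise, we use
$$\frac{a'}a=\frac{\nu'}\nu+\frac{\phi(u)+\rho'(u)/\rho(u)}{x^2},\qquad\nu'<0.$$
This gives $-(2-x)a'/a\ge\nu(3-\phi)\ge2\nu$ and $|ya'/a|\le CY/x^2\le C\epsilon$. The clipping level is at least $2\nu$. For small $\epsilon$, the clipped term in (11) is thus at least $1.9\nu$. Since $1.9-1/6\ge\phi+2/3$, we obtain (13).

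Next, $x^+-x=\eta(2-x)(1+O(\epsilon))$, and $u^+-u=(x^+-x)/(xx^+)$. When $\epsilon$ and $\eta\nu$ are small, it follows that
$$\ln\frac{Y(x^+)}{Y(x)}=\eta\nu\big(\phi(u)+O(\epsilon+\eta\nu)\big),\tag{14}$$
with universal implied constants. Suppose that $\epsilon$ and $\eta\nu$ are below a sufficiently small universal constant. Then (13) and (14) give $\zeta^+\ge\zeta$ when $\zeta\le2$, while (12) and (14) give $\zeta^+\ge\zeta/2$ when $\zeta>2$. In both cases $\zeta^+\ge1$. We now fix $\epsilon$.

**Step 4: entry and exit.** On $(0,1/2]$, both $a$ and $Y$ are at most $Ce^{-1/(4x)}$. We can therefore choose a universal $c_1\le1/8$ such that, with $x_*=c_1/\ln(en)$, both are at most $1/(3n)$ on $(0,2x_*]$. Choose the constant in the step-size condition so small that $4\eta\le x_*$ and Step 3 applies throughout $[x_*,1/2]$. This is possible because $\eta\nu\le2\eta/x_*^2$ there.

While $x\le0$, the iterates move along the segment from $(-1,0)$ to $(2,b)$. The first iterate with $x>0$ thus has $y\ge b/3$. This inequality persists while $x\le2x_*$, because
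$$y^+\ge(1-\eta)y+\eta(b-a).$$
The first iterate with $x\ge x_*$ has $x\le2x_*$, and so it satisfies $y\ge1/(3n)\ge Y(x)$. By Step 3, the first iterate with $x>1/2$ has $y\ge\min_{[1/2,1]}Y$, which is a positive constant.

On $[1/2,1]$, the ratio $|a'/a|$ is bounded, so (11) gives $y^+\ge(1-C\eta)y$. The run spends at most $1/\eta+1$ steps there, so $y$ decreases by at most a constant factor. For $x\ge1$, we have $a'=0$, and (11) gives $y^+\ge\min\{y,a(1)\}$. This proves (10). ∎

## Appendix F. Population Risk

### Proof of Theorem 6

Put $d_t=\sum_m\lambda_{t,m}\nabla R_{S,m}(w_t)$. Smoothness and unbiasedness of the batch give
$$\mathbb ER_{S,1}(w_{t+1})\le\mathbb ER_{S,1}(w_t)-\eta\,\mathbb E\langle\nabla R_{S,1}(w_t),d_t\rangle+\frac{\beta\eta^2L^2}2.$$
The minimal-norm property of $s$ implies $\langle\nabla R_{S,1}(w),s(w)\rangle\ge\|s(w)\|^2$. Hence
$$\langle\nabla R_{S,1}(w_t),d_t\rangle\ge\|s(w_t)\|^2-L\|d_t-s(w_t)\|.$$
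Strong convexity gives $R_{S,1}(w_0)-\min R_{S,1}\le L^2/(2\mu)$. Summing over $t$, we obtain
$$\frac1T\sum_{t<T}\mathbb E\|s(w_t)\|^2\le\frac{L^2}{2\mu\eta T}+L\epsilon_{\rm CA}+\frac{\beta\eta L^2}2.$$
By Jensen's inequality, the average of $\mathbb E\|s(w_t)\|$ is at most the sum of the square roots of these three terms. Theorem 4 with $\tau\le1/\mu$ gives
$$\mathbb E\,\mathrm{GG}(w_t)\le CL\kappa^2\sqrt{\frac{\ln(2M)}n}+2L\sqrt{\kappa\beta\eta}.$$
Substituting both estimates into (4) proves the theorem. ∎
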